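# Order-Dependent Regret Bounds for Constrained MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

In MABs with adversarial losses and stochastic hard constraints, Genalti et al. (2025) measure the cost of safety by the Euclidean norm of the per-round loss gaps between a known strictly feasible strategy and the optimum. This norm ignores the *signs* and the *order* of the gaps. We show that both matter. We replace the norm with the largest normalized sum of gaps over a *window* of rounds, $C_{\rm win}$, or over a *prefix*, $C_{\rm pre}$. The first can be polynomially smaller than the Euclidean term, and the second polynomially smaller than the first. With $K$ actions, margin $\rho$, optimal loss $L^*$, and any input $B\ge K/\rho^2$, our algorithm is safe and has regret
$$\widetilde O\Big(\sqrt{KL^*}+B+\min\{C_{\rm win},\,C_{\rm pre}^2/B\}\Big).$$
Thus $C_{\rm win}$ is attainable without prior knowledge, and $C_{\rm pre}$ is attainable when its value is known. We prove that $C_{\rm pre}$ is unavoidable, up to an additive $K/\rho^2$, for *every* nonnegative gap sequence. We also prove that no algorithm adapts to it, and that the trade-off in $B$ above is tight up to logarithmic factors.

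## 1 Introduction

A learner that must satisfy unknown constraints in every round has to keep some probability on a strategy $x^\diamond$ that is known to be safe. The cost of doing so depends on the *gaps* $d_t=\ell_t^\top(x^\diamond-x^*)$, where $x^*$ is the best feasible strategy in hindsight. Genalti et al. (2025) made this dependence explicit with the regret bound
$$\widetilde O\Big(\frac K\rho\|d\|_2+\frac1\rho\sqrt{KL^*}+\frac K{\rho^6}\Big).\tag{1}$$
They call the first term the *safety complexity*, and they support it with a lower bound in which all gaps are equal.

Many sequences with the same norm look much easier than a constant one. Gaps caused by noise should cancel. Gaps that arrive late should be cheap, because the learner has had time to estimate the constraints. Under bandit feedback, neither claim is obvious: an adversary can keep an action unattractive, and hence unexplored, until the moment it is needed. This leads to our question:

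> *How does the cost of safety depend on the signs and the order of the gaps?*

Related works are discussed in Appendix A.

### 1.1 Original Contributions

**Windows and prefixes.** We introduce two complexities, $C_{\rm pre}\le C_{\rm win}\le\frac{\sqrt K}{\rho}\|d\|_2$, and an algorithm, *Pessimistic OMD with Log-Barrier* (POLB), that attains the bound in the abstract (Theorem 1). With no knowledge of the losses, its regret is
$$\widetilde O\big(C_{\rm win}+\sqrt{KL^*}+K/\rho^2\big).$$
This improves each term of (1). For instance, if $L^*=0$ and there are $\sqrt T$ evenly spaced unit gaps, then (1) grows as $T^{1/4}$, while our bound is polylogarithmic in $T$. As a by-product, the small-loss term loses its factor $1/\rho$, as Genalti et al. conjectured.

**The price of adaptation.** For each nonnegative gap sequence with $C_{\rm pre}>K/\rho^2$, the best possible regret is $\widetilde\Theta(C_{\rm pre})$ (Corollaries 1 and 2). No single algorithm achieves this on all sequences. If an algorithm has regret at most $B$ whenever $x^\diamond$ has zero loss, then late gaps cost it $\Omega(\min\{C_{\rm win},C_{\rm pre}^2/B\})$ (Corollary 3). Cancellations therefore come for free, while a discount on late gaps has to be paid for in advance.

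## 2 Constrained Multi-Armed Bandits

There are $K\ge2$ actions, $m$ constraints, and $T$ rounds. In round $t$, the learner picks $x_t\in\Delta_K$, draws $a_t\sim x_t$, and observes the loss $\ell_t(a_t)$ and the costs $g_{t,i}(a_t)$, $i\in[m]$. An adversary chooses $\ell_t\in[0,1]^K$ knowing the first $t-1$ rounds. The cost vectors $g_{t,i}\in[0,1]^K$ are i.i.d. across rounds, with unknown means $g_i$.

A strategy $x$ is *feasible* if $g_i^\top x\le\alpha_i$ for all $i$, where the thresholds $\alpha_i$ are known. Let $x^*$ minimize $\sum_t\ell_t^\top x$ over feasible strategies, let $L^*$ be the minimum, and let $R_T=\sum_t\ell_t^\top x_t-L^*$.

**Assumption 1.** The learner knows $x^\diamond\in\Delta_K$ and $\rho\in(0,1]$ such that $g_i^\top x^\diamond\le\alpha_i-\rho$ for all $i$.

An algorithm is *$\delta$-safe* if, on every instance satisfying Assumption 1, all of $x_1,\dots,x_T$ are feasible with probability at least $1-\delta$.

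**Safety complexities.** Write $H=K/\rho^2$, and $d(I)=\sum_{t\in I}d_t$ for an interval $I\subseteq[T]$. Define
$$C_{\rm pre}=\sqrt H\,\max_{t\in[T]}\frac{d([1,t])}{\sqrt t},\qquad C_{\rm win}=\sqrt H\,\max_{I}\frac{d(I)}{\sqrt{|I|}},\qquad C_{\rm euc}=\sqrt H\,\|d\|_2 .$$
The optimality of $x^*$ and the Cauchy–Schwarz inequality give $0\le C_{\rm pre}\le C_{\rm win}\le C_{\rm euc}\le\sqrt{HT}$. The table shows their orders of magnitude, in units of $\sqrt H$.

| Gap sequence | $C_{\rm pre}$ | $C_{\rm win}$ | $C_{\rm euc}$ |
|---|---|---|---|
| constant, equal to $\Delta$ | $\Delta\sqrt T$ | $\Delta\sqrt T$ | $\Delta\sqrt T$ |
| i.i.d., mean $\Delta\ge0$, constant variance | $\Delta\sqrt T+\widetilde O(1)$ | $\Delta\sqrt T+\widetilde O(1)$ | $\sqrt T$ |
| $1$ at multiples of $T/n$, else $0$ | $n/\sqrt T$ | $1+n/\sqrt T$ | $\sqrt n$ |
| $1$ in the last $n$ rounds, else $0$ | $n/\sqrt T$ | $\sqrt n$ | $\sqrt n$ |

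Throughout, we use the constants
$$\iota=2\ln(30mKT/\delta),\qquad\sigma=2^{-11}\rho,\qquad\kappa=2^{30}\iota^2,$$
which we have not optimized. Note that $\iota\ge\max\{8,1+\ln(KT)\}$.

## 3 Measuring the Cost of Pessimism

### 3.1 Cost Estimation and Decision Spaces

Let $N_t(a)$ be the number of pulls of $a$ before round $t$, and let $\widehat g_{t,i}(a)$ be the empirical mean of its costs. Set $\beta_t(a)=\min\{1,\sqrt{\iota/N_t(a)}\}$. If $N_t(a)=0$, we take $\widehat g_{t,i}(a)=0$ and $\beta_t(a)=1$. Each $\beta_t(a)$ lies in $[1/T,1]$ and is nonincreasing in $t$.

Let $\Omega=\{x\in\Delta_K:x(a)\ge\frac1{KT}\ \forall a\}$. The optimistic and pessimistic decision spaces are
$$\mathcal S_t^{\rm opt}=\{x\in\Delta_K:(\widehat g_{t,i}-\beta_t)^\top x\le\alpha_i\ \forall i\},\qquad\mathcal S_t^{\rm pes}=\{x\in\Omega:(\widehat g_{t,i}+\beta_t)^\top x\le\alpha_i\ \forall i\}.$$
For $x\in\Delta_K$, write $\overline x=(1-\frac1T)x+\frac1{KT}\mathbf 1\in\Omega$. We set $z=\overline{x^\diamond}$, which the learner knows, and $v=\overline{x^*}$, which appears only in the analysis.

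### 3.2 The Pressure of a Projection

We run online mirror descent (OMD) with the log-barrier divergence
$$D(x,y)=\frac1\eta\sum_a\Big(\frac{x(a)}{y(a)}-1-\ln\frac{x(a)}{y(a)}\Big).$$
Given a positive vector $y_t$, let
$$x_t=\arg\min_{x\in\mathcal S_t^{\rm pes}}D(x,y_t),\qquad\nu_t(a)=\frac1\eta\Big(\frac1{x_t(a)}-\frac1{y_t(a)}\Big),\qquad\Lambda_t=\nu_t^\top(x_t-z).\tag{2}$$
The vector $\nu_t$ is an outer normal of $\mathcal S_t^{\rm pes}$ at $x_t$. We call $\Lambda_t$ the *pressure*. It measures how hard the projection pushes toward the safe strategy, and the learner can compute it.

The comparator $v$ may lie outside $\mathcal S_t^{\rm pes}$. We show that this costs at most $\frac6\rho(\beta_t^\top v)\Lambda_t$ in round $t$. The factor $\beta_t^\top v$ is *monotone*, so only the partial sums of the pressure matter. In contrast, the mixing factor of Genalti et al. can rise whenever the learner turns to a rarely played action.

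## 4 Order-Dependent Guarantees in MABs with Hard Constraints

### 4.1 The POLB Algorithm

After an initial exploration, POLB works in phases. Phase $j$ has a budget $B_j$, which it spends on a bonus for poorly estimated actions. The budget doubles when the pressure or the loss becomes too large. The pressure threshold grows with the budgets of all earlier rounds, and this is what makes late gaps cheaper.

**Algorithm 1 (POLB).** Input: $x^\diamond$, $\rho$, $\delta$, and $B\ge H$.

*Initial exploration.* While $w:=\max_{y\in\mathcal S_t^{\rm opt}}\beta_t^\top y$ exceeds $\sigma$, take a maximizer $y$, play $x_t=\frac{\rho y+2wx^\diamond}{\rho+2w}$, and set $c_t=B$.

*Phases $j=0,1,\dots$* Set $B_j=2^jB$ and $\eta=K/(16\iota B_j)$. At the first round $s$ of the phase, set $y_s=\mathbf 1/K$ and $h_{s-1}=0$. For $t=s,s+1,\dots$:

1. Compute $x_t$ and $\Lambda_t$ by (2). Set $c_t=B_j$, $M_t=\sum_{r=1}^tc_r$, and $A_t=\sum_{r=s}^t\Lambda_r$.
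2. **Pressure test.** If $A_t>\kappa B_j+\sqrt{B_jM_t/H}$, discard $x_t$ and start phase $j+1$ at round $t$.
3. Play $a_t\sim x_t$. For every $a$, set $h_t(a)=\max\{h_{t-1}(a),1/x_t(a)\}$ and
$$\widehat\ell_t(a)=\frac{\ell_t(a)\mathbf 1\{a_t=a\}}{x_t(a)},\qquad b_t(a)=\frac{B_j}K\beta_t(a)^2+\frac{h_t(a)-h_{t-1}(a)}{4\eta},$$
$$\frac1{y_{t+1}(a)}=\frac1{x_t(a)}+\eta\big(\widehat\ell_t(a)-b_t(a)\big).$$
4. **Loss test.** If $\sum_{r=s}^t\ell_r(a_r)\ge B_j^2/K$, start phase $j+1$ at round $t+1$.

*Fallback.* If $\mathcal S_t^{\rm opt}=\emptyset$ during the initial exploration, or $z\notin\mathcal S_t^{\rm pes}$ during a phase, play $x^\diamond$ from then on.

The second part of $b_t$ offsets the variance of $\widehat\ell_t$. It plays the role of the increasing learning rates of Lee et al. (2020).

### 4.2 Theoretical Guarantees of POLB

Let $T_0$ be the length of the initial exploration, $I_j$ the set of rounds played in phase $j$, and $J$ the last phase. Put
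$$\epsilon_j=\frac K{2B_j}\le\frac12,\qquad\mathrm{Reg}_j(u)=\sum_{t\in I_j}\ell_t^\top(x_t-u).$$
The next four lemmas hold on an event $\mathcal E$ of probability at least $1-\delta$. The event is defined in Appendix B, which contains all proofs for this subsection. We begin with safety.

**Lemma 1.** On $\mathcal E$, every played strategy is feasible, the fallback is never used, and $T_0\le12K\iota^2/\sigma^2$. Moreover, for $t>T_0$, the width $w_t:=\beta_t^\top v$ is at most $2\sigma$, and every projection satisfies
$$\Lambda_t\ge0,\qquad\nu_t^\top(v-x_t)\le\frac{6w_t}\rho\Lambda_t .$$

The second lemma is an OMD bound that also covers comparators outside the decision space.

**Lemma 2.** On $\mathcal E$, for every phase $j$ and every $u\in\Omega$,
$$(1+\epsilon_j)\mathrm{Reg}_j(u)\le\sum_{t\in I_j}\nu_t^\top(u-x_t)-\frac{B_j}K\sum_{t\in I_j}(\beta_t^\top u)^2+30\iota^2B_j .$$
If the phase ends by the pressure test, the inequality also holds with the discarded projection included in the first sum.

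Taking $u=v$ shows that the bonus pays for all the pressure that passes the test.

**Lemma 3.** On $\mathcal E$, for all $\theta_0,\dots,\theta_J\in[\frac12,1]$, we have $\sum_{j=0}^J\theta_j\mathrm{Reg}_j(v)\le\kappa B_J/32$.

Taking $u=z$ shows that a large pressure certifies a real gain over the safe strategy.

**Lemma 4.** On $\mathcal E$, we have $\mathrm{Reg}_j(z)\le30\iota^2B_j$ for every $j$. If phase $j$ ends by the pressure test with accumulated pressure $A$, then $\mathrm{Reg}_j(z)\le-A/2$.

We can now state the main result.

**Theorem 1.** For every $B\ge K/\rho^2$, with probability at least $1-\delta$, POLB plays only feasible strategies and
$$R_T\le O\Big(\iota^2\Big(\sqrt{KL^*}+B+\min\Big\{C_{\rm win},\frac{C_{\rm pre}^2}B\Big\}\Big)+K\iota^4\Big).$$

The proof examines the last doubling of the budget. If it was caused by pressure, the learner gained a lot over $x^\diamond$ in that phase. If $x^*$ gained a comparable amount, both in the phase and since round 1, then both complexities are large. Otherwise the learner outperformed $x^*$ by enough to pay for all the phases.

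**Corollary 1.** With probability at least $1-\delta$:

1. With $B=H$, we have $R_T\le\widetilde O(\sqrt{KL^*}+C_{\rm win}+K/\rho^2)$.
2. If $C\ge C_{\rm pre}$ is known and $B=\max\{H,C\}$, we have $R_T\le\widetilde O(\sqrt{KL^*}+C+K/\rho^2)$.

**Remark 1 (Noisy losses).** Suppose the losses are i.i.d. and the mean loss of $x^\diamond$ is within $\Delta$ of the feasible optimum. Hoeffding's inequality, with a union bound over actions and intervals, gives $d(I)\le\Delta|I|+2\sqrt{\iota|I|}$ for all $I$, with probability at least $1-\delta$. Without knowing $\Delta$, POLB then has regret $\widetilde O(\sqrt{KL^*}+\Delta\sqrt{KT}/\rho+K/\rho^2)$. The first term of (1) can be of order $K\sqrt T/\rho$ however small $\Delta$ is.

### 4.3 An Order-Dependent Regret Lower Bound

A single construction gives both of our lower bounds. Its proof is in Appendix C.

**Theorem 2.** Let $K\ge3$, $\rho\le1/2$, and $B>0$. Fix $d\in[0,1]^T$ and an interval $I=[s,t]$ with $|I|\ge H$ and $d(I)>0$, such that $s=1$ or $s>|I|$. Let
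$$R=\frac1{4000}\min\Big\{d(I)\sqrt{\frac H{|I|}},\ \frac{H\,d(I)^2}{B(s-1)}\Big\},$$
where the second entry is $+\infty$ if $s=1$. Consider any $\frac14$-safe algorithm. If $s>1$, assume that its expected regret is at most $B$ on all instances with $L^*=0$ and gap sequence $(d_1,\dots,d_{s-1},0,\dots,0)$.

Then $\mathbb E[R_T]\ge R$ on an instance with one constraint and deterministic losses, whose gaps are $d_r-\frac R{s-1}$ for $r<s$ and $d_r$ for $r\ge s$. On this instance, $L^*=0$ if $s=1$, and $L^*=R$ otherwise.

Choosing a prefix gives a lower bound for each individual gap sequence.

**Corollary 2.** Let $K\ge3$ and $\rho\le1/2$. For every $d\in[0,1]^T$ with $C_{\rm pre}>H$, every $\frac14$-safe algorithm has $\mathbb E[R_T]\ge C_{\rm pre}/4000$ on some instance with $L^*=0$ and gap sequence $d$.

Together with Corollary 1 (take $\delta=1/(4T)$), this shows that the minimax regret over such instances is $\widetilde\Theta(C_{\rm pre})$. Choosing a late window instead gives the price of adaptation.

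**Corollary 3.** Let $K\ge3$, $\rho\le1/2$, $\Delta\in(0,1]$, and let $n$ be an integer with $H\le n\le T/2$. Set $P=\Delta n\sqrt{H/T}$ and $W=\Delta\sqrt{Hn}$. Suppose that a $\frac14$-safe algorithm has expected regret at most $B$ whenever $x^\diamond$ has zero loss. Then there is an instance with $C_{\rm pre}\le P$ and $C_{\rm win}=W$ on which
$$\mathbb E[R_T]\ge\frac{\min\{W,P^2/B\}}{4000},\qquad L^*\le\frac{\min\{W,P^2/B\}}{2000}.$$

On this two-parameter family, the trade-off of Theorem 1 is therefore tight up to logarithmic factors, for every $B\ge H$.

**Remark 2 (No adaptation to prefixes).** Fix $K$ and $\rho$, and take $\Delta=1$ and $n=\lceil T^{2/3}\rceil$. On the instances of Corollary 3, both $C_{\rm pre}$ and $\sqrt{L^*}$ are $O(T^{1/6})$, so POLB with $B=\max\{H,P\}$ has regret $\widetilde O(T^{1/6})$. Any safe algorithm with polylogarithmic regret when $x^\diamond$ has zero loss suffers $\widetilde\Omega(T^{1/3})$ on one of them. Hence no safe algorithm has regret $\widetilde O(\sqrt{KL^*}+C_{\rm pre}+\mathrm{poly}(K,1/\rho))$ on all instances.

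We do not know whether the requirement $B\ge K/\rho^2$ in Theorem 1 can be relaxed to $B\ge K$.

# Appendix

Appendix A discusses related works, Appendix B proves the upper bound, and Appendix C proves the lower bounds.

## A Related Works

**Hard constraints.** For stochastic losses, Pacchiano et al. (2021) obtain regret $\widetilde O(\sqrt{KT}/\rho)$ by playing in a pessimistic set with an inflated bonus, proportional to $\beta_t/\rho$. POLB follows this principle, but its bonus is quadratic in $\beta_t$ and is scaled by the observed pressure. For adversarial losses, Stradi et al. (2025) and Genalti et al. (2025) mix an optimistic iterate with the safe strategy. Bound (1) is Theorem 4 of the latter paper, with the additive term from its Lemma 3. Zuo and Stradi (2026) obtain the optimal worst-case dependence on the input margin and on the Slater margin, with a bound that does not depend on the gaps. To our knowledge, (1) is the best previous data-dependent bound in this setting.

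**Data-dependent regret bounds.** Small-loss bounds via the log-barrier go back to Foster et al. (2016). Agarwal et al. (2017) and Lee et al. (2020) create a negative regret term by increasing learning rates. The second part of our bonus is the explicit-bias version of this idea, as in Foster et al. (2020). OMD on moving sets is analyzed by Bernasconi et al. (2024b) and Genalti et al. (2025), for comparators that belong to all the sets.

**Multipliers and trade-offs.** The pressure acts as a Lagrange multiplier. Bernasconi et al. (2024a) control multipliers through the regret against a safe strategy, an idea that reappears in Lemma 4. Chzhen et al. (2023) adapt to the size of the optimal multiplier under total-cost constraints. Lattimore (2015) shows that regret $B$ against one action forces regret $\Omega(KT/B)$ against another. Theorem 2 uses the same step of turning small regret into few samples. Here the missing samples concern the costs, and the losses are deterministic.

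## B Omitted Proofs for the Upper Bound

We start with two deterministic facts. The three-point identity for Bregman divergences gives, for every positive $u$,
$$D(u,x_t)\le D(u,y_t)+\nu_t^\top(u-x_t).\tag{3}$$
In phase $j$, every $u\in\Omega$ satisfies
$$D(u,\mathbf 1/K)=-\frac1\eta\sum_a\ln(Ku(a))\le\frac{K\ln T}\eta\le16\iota^2B_j.\tag{4}$$
With $u=z$, these show that the first pressure of a phase is at most $16\iota^2B_j<\kappa B_j$. So each phase plays at least one round unless the fallback is used, and there are at most $T$ phases.

### B.1 The Clean Event

Let $L_j=\sum_{t\in I_j}\ell_t^\top x_t$, $\widehat L_j=\sum_{t\in I_j}\ell_t(a_t)$, and $h^j(a)=\max_{t\in I_j}1/x_t(a)$. The event $\mathcal E$ requires, for all $t,i,a,j$:

- **(E1)** $|\widehat g_{t,i}(a)-g_i(a)|\le\beta_t(a)$.
- **(E2)** $\sum_{t=1}^T\sum_ax_t(a)\beta_t(a)^2\le3K\iota^2$.
- **(E3)** $|\widehat L_j-L_j|\le\epsilon_jL_j+\iota/\epsilon_j$.
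- **(E4)** $\sum_{t\in I_j}\widehat\ell_t(a)\le(1+\epsilon_j)\sum_{t\in I_j}\ell_t(a)+2\iota h^j(a)/\epsilon_j$.

**Lemma 5.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* For a fixed constraint, action, and sample size, Hoeffding's inequality shows that (E1) fails with probability at most $2e^{-\iota}$.

Let $X_t\in[0,1]$ be adapted, and let $\mu_t$ be its conditional mean given everything determined before $a_t$ is drawn, including $\ell_t$. For $\epsilon\in(0,1]$, the bound $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb E_t[e^{\pm\epsilon X_t}]\le e^{\pm\epsilon\mu_t+\epsilon^2\mu_t}$. By Markov's inequality, with probability at least $1-2e^{-\iota}$,
$$\Big|\sum_t(X_t-\mu_t)\Big|\le\epsilon\sum_t\mu_t+\iota/\epsilon.\tag{5}$$

For (E2), take $X_t=\beta_t(a_t)^2$ and $\epsilon=1/2$. We have $\sum_tX_t\le K(1+\iota\sum_{n\le T}1/n)\le K(1+\iota^2)$. Hence $\sum_t\mu_t\le2K(1+\iota^2)+4\iota\le3K\iota^2$.

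For (E3), take $X_t=\ell_t(a_t)\mathbf 1\{t\in I_j\}$ and $\epsilon=\epsilon_j$. The indicator is determined before $a_t$ is drawn.

For (E4), take $X_t=\widehat\ell_t(a)\mathbf 1\{t\in I_j,\,x_t(a)\ge1/h\}/h$ and $\epsilon=\epsilon_j$, for each power of two $h\in[1,2KT)$. Then use the one with $h^j(a)\le h<2h^j(a)$.

In total there are at most $5mK^2T^2$ events, and $10mK^2T^2e^{-\iota}\le\delta$. ∎

### B.2 Proof of Lemma 1

By (E1), $\mathcal S_t^{\rm opt}$ contains every feasible strategy. In an exploration round we have $g_i^\top y\le\alpha_i+2w$, so
$$g_i^\top x_t-\alpha_i\le\frac{\rho\cdot2w-2w\cdot\rho}{\rho+2w}=0.$$
Also, $\beta_t^\top x_t\ge\frac{\rho w}{\rho+2w}\ge\frac{\rho\sigma}{\rho+2\sigma}\ge\frac\sigma2$. Jensen's inequality and (E2) give $T_0\sigma^2/4\le3K\iota^2$.

Now let $t>T_0$ and let $u$ be feasible. The stopping rule and the monotonicity of $\beta_t$ give $\beta_t^\top u\le\sigma$. Since $1/T\le\beta_t(a)\le1$, we get $\beta_t^\top\overline u\le\beta_t^\top u+1/T\le2\sigma$, and
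$$(\widehat g_{t,i}+\beta_t)^\top\overline u\le g_i^\top u+1/T+2\beta_t^\top\overline u\le g_i^\top u+3\beta_t^\top\overline u .$$
For $\overline u=z$, the right-hand side is at most $\alpha_i-\rho+6\sigma\le\alpha_i-\rho/2$. So $z\in\mathcal S_t^{\rm pes}$ and the fallback is not used. For $\overline u=v$, it is at most $\alpha_i+3w_t$. Therefore
$$\frac{v+\gamma z}{1+\gamma}\in\mathcal S_t^{\rm pes}\qquad\text{for }\gamma=6w_t/\rho .$$

The optimality condition of the projection is $\nu_t^\top(x-x_t)\le0$ for all $x\in\mathcal S_t^{\rm pes}$. At $x=z$, it gives $\Lambda_t\ge0$. At $x=(v+\gamma z)/(1+\gamma)$, it gives $\nu_t^\top(v-x_t)\le\gamma\Lambda_t$. Finally, all points of $\mathcal S_t^{\rm pes}$ are feasible by (E1). ∎

### B.3 Proof of Lemma 2

All sums over $t$ range over $I_j$.

**One step.** Whenever $h_t(a)>h_{t-1}(a)$, we have $x_t(a)=1/h_t(a)$. Hence $\eta x_t(a)b_t(a)\le\frac1{16\iota}+\frac14\le\frac12$, and in particular $y_{t+1}$ is positive. Put $q_t=\widehat\ell_t-b_t$. We use $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$, and then $q_t(a)^2\le\widehat\ell_t(a)^2+b_t(a)^2$:
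$$\begin{aligned}
D(u,y_{t+1})-D(u,x_t)&=q_t^\top u-\frac1\eta\sum_a\ln\big(1+\eta x_t(a)q_t(a)\big)\\
&\le q_t^\top(u-x_t)+\eta\sum_ax_t(a)^2q_t(a)^2\\
&\le q_t^\top(u-x_t)+\eta\ell_t(a_t)+\tfrac12b_t^\top x_t .
\end{aligned}$$
Add (3), sum over the phase, use (4), and drop the final divergence, which is nonnegative. This gives
$$\widehat L_j-\sum_t(\widehat\ell_t-b_t)^\top u\le\sum_t\nu_t^\top(u-x_t)+16\iota^2B_j+\frac32\sum_tb_t^\top x_t+\eta\widehat L_j.\tag{6}$$
If there is a discarded projection, we may apply (3) once more before dropping the final divergence. This adds its term to the first sum on the right.

**The comparator.** We have $2\iota/\epsilon_j=1/(4\eta)$, and the increments of $h_t$ sum to $h^j$. So (E4) and Jensen's inequality give
$$\sum_t(\widehat\ell_t-b_t)^\top u\le(1+\epsilon_j)\sum_t\ell_t^\top u-\frac{B_j}K\sum_t(\beta_t^\top u)^2.$$

**The learner's bonus.** The first term of $\sum_tx_t(a)(h_t(a)-h_{t-1}(a))$ equals $1$. Each later term is at most $\ln(h_t(a)/h_{t-1}(a))$. The sum is thus at most $1+\ln(KT)\le\iota$. With (E2),
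$$\sum_tb_t^\top x_t\le3\iota^2B_j+\frac{K\iota}{4\eta}=7\iota^2B_j.$$

**The learner's loss.** The loss test ensures $\widehat L_j\le B_j^2/K+1\le2B_j^2/K$. Hence $\eta\widehat L_j\le B_j$ and $\epsilon_j\widehat L_j\le B_j$. By (E3), $(1-\epsilon_j)L_j\le\widehat L_j+\iota/\epsilon_j$, so $\epsilon_jL_j\le2(B_j+\iota)$. Since $\iota/\epsilon_j\le\iota B_j$,
$$(1+\epsilon_j)L_j\le\widehat L_j+\iota B_j+4(B_j+\iota)\le\widehat L_j+\iota^2B_j.$$

Substituting these bounds into (6) leaves an error of at most $(16+10.5+1+1)\iota^2B_j\le30\iota^2B_j$. ∎

### B.4 Proof of Lemma 3

Extend $w_t=\beta_t^\top v$ to $t\le T_0$ by setting $w_t=w_{T_0+1}$. The sequence $(w_t)$ is nonincreasing, with values in $[1/T,2\sigma]$. Define
$$U=\frac1K\sum_{t=1}^Tc_tw_t^2 .$$
By Lemma 1, the exploration rounds contribute at most $4\sigma^2BT_0/K\le48\iota^2B$ to $U$. Thus
$$\sum_{j=0}^J\frac{B_j}K\sum_{t\in I_j}w_t^2\ge U-48\iota^2B.\tag{7}$$

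Monotonicity gives $M_tw_t^2\le KU$. Every round $t\in I_j$ passed the pressure test, so
$$A_t\le\kappa B_j+\rho\sqrt{B_jM_t/K}\le\kappa B_j+\rho\sqrt{B_jU}/w_t .$$
Write $I_j=[s,e]$. Summation by parts and the bound $1-y\le\ln(1/y)$ give
$$\sum_{t=s}^ew_t\Lambda_t=w_eA_e+\sum_{t=s}^{e-1}(w_t-w_{t+1})A_t\le w_s\kappa B_j+\rho\sqrt{B_jU}\Big(1+\ln\frac{w_s}{w_e}\Big).$$
Since $12\sigma/\rho\le1/128$ and $1+\ln(w_s/w_e)\le\iota$, Lemma 1 yields
$$\sum_{t\in I_j}\nu_t^\top(v-x_t)\le\frac{\kappa B_j}{128}+6\iota\sqrt{B_jU}.\tag{8}$$

Insert (8) into Lemma 2 with $u=v$, multiply by $\theta_j/(1+\epsilon_j)\in[\frac13,1]$, and sum over $j$. Using (7), $\sum_jB_j\le2B_J$, and $\sum_j\sqrt{B_j}\le3.5\sqrt{B_J}$, we obtain
$$\sum_j\theta_j\mathrm{Reg}_j(v)\le\frac{\kappa B_J}{64}+21\iota\sqrt{B_JU}-\frac U3+76\iota^2B_J.$$
Finally, $21\iota\sqrt{B_JU}-U/3\le331\iota^2B_J$ and $407\iota^2\le\kappa/64$. ∎

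### B.5 Proof of Lemma 4

Apply Lemma 2 with $u=z$. Since $\nu_t^\top(z-x_t)=-\Lambda_t\le0$, the first claim follows. For the second, include the discarded projection and use $A>\kappa B_j$:
$$(1+\epsilon_j)\mathrm{Reg}_j(z)\le-A+30\iota^2B_j\le-\tfrac34A.$$
Dividing by $1+\epsilon_j\le3/2$ proves the claim. ∎

### B.6 Proof of Theorem 1

We work on $\mathcal E$. Lemma 1 gives safety and $T_0\le12\cdot2^{22}\iota^2H$. Since $B\ge H$,
$$T_0+30\iota^2B_j\le\kappa B_j/16\qquad\text{for every }j.\tag{9}$$
If no phase starts, then $R_T\le T_0$ and we are done. Otherwise, $\ell_t^\top v\le\ell_t^\top x^*+1/T$ and Lemma 3 give
$$R_T\le T_0+1+\sum_{i=0}^J\mathrm{Reg}_i(v)\le T_0+1+\kappa B_J/32.\tag{10}$$
This proves the theorem if $J=0$. Let $J\ge1$ and $j=J-1$, so that $B_J=2B_j$.

**Phase $j$ ended by the loss test.** By Lemma 3, $L_j\le\sum_iL_i\le L^*+1+\kappa B_j/16$. With (E3),
$$B_j^2/K\le\widehat L_j\le\tfrac32L_j+\iota B_j\le\tfrac32L^*+\kappa B_j.$$
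Hence $B_j\le\sqrt{2KL^*}+K\kappa$, and (10) gives the theorem.

**Phase $j$ ended by the pressure test.** Write $I_j=[s,e]$, and let $A$ be the accumulated pressure. At the failed test, $M_{e+1}\ge\max\{Be,B_j|I_j|\}$. Therefore
$$A>\kappa B_j,\qquad A>B_j\sqrt{|I_j|/H},\qquad A>\sqrt{B_jBe/H}.\tag{11}$$
Note that $\ell_t^\top(z-v)=(1-1/T)d_t$. We distinguish three cases.

*Case 1: both $d(I_j)$ and $d([1,e])$ exceed $A/4$.* By (11), $C_{\rm win}\ge B_j/4$ and $C_{\rm pre}\ge\sqrt{B_jB}/4$. So $B_j\le16\min\{C_{\rm win},C_{\rm pre}^2/B\}$, and (10) gives the theorem.

*Case 2: $d(I_j)\le A/4$.* By Lemma 4,
$$\mathrm{Reg}_j(v)=\mathrm{Reg}_j(z)+(1-1/T)d(I_j)\le-A/4\le-\kappa B_j/8.$$

*Case 3: $d([1,e])\le A/4$.* Then $d([T_0+1,e])\le A/4+T_0$. By Lemma 4, the bound $\sum_{i<j}B_i\le B_j$, and (9),
$$\sum_{i\le j}\mathrm{Reg}_i(v)\le30\iota^2B_j-\frac A2+\frac A4+T_0\le-\kappa B_j/8.$$

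In Cases 2 and 3, some set $\mathcal J$ of phases has total regret at most $-\kappa B_J/16$ against $v$. Apply Lemma 3 with $\theta_i=1/2$ on $\mathcal J$ and $\theta_i=1$ elsewhere:
$$\sum_i\mathrm{Reg}_i(v)=\sum_i\theta_i\mathrm{Reg}_i(v)+\frac12\sum_{i\in\mathcal J}\mathrm{Reg}_i(v)\le\frac{\kappa B_J}{32}-\frac{\kappa B_J}{32}=0.$$
Thus $R_T\le T_0+1=O(\iota^2B)$. ∎

Corollary 1 follows by substituting the two values of $B$.

## C Omitted Proofs for the Lower Bounds

### C.1 Proof of Theorem 2

**Step 1: the instances.** There is one constraint, with threshold $1/2$. The actions are a *safe* action $x^\diamond$, a *decoy*, and $K-2\ge K/3$ *risky* actions. Put
$$N=\frac{B(s-1)}R+|I|,\qquad\varepsilon=\frac1{10}\sqrt{\frac KN}.$$
Since $N\ge H$, we have $\varepsilon\le\rho/10$. Define a loss sequence $\ell$ and a cost law $\mathcal G_0$ as follows.

| Action | Loss for $r<s$ | Loss for $r\ge s$ | Cost under $\mathcal G_0$ |
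|---|---|---|---|
| safe | $d_r$ | $d_r$ | $1/2-\rho$ |
| decoy | $0$ | $1$ | $1/2$ |
| risky | $R/(s-1)$ | $0$ | Bernoulli$(1/2+\varepsilon)$ |

The losses lie in $[0,1]$, because $R<d(I)\le|I|\le s-1$ when $s>1$. For a risky action $a$, let $\mathcal G_a$ equal $\mathcal G_0$, except that the cost of $a$ is Bernoulli$(1/2)$. Write $\mathbb P_0$ and $\mathbb P_a$ for the laws of the first $t$ rounds on $(\ell,\mathcal G_0)$ and $(\ell,\mathcal G_a)$, including the learner's internal randomness.

On $(\ell,\mathcal G_a)$, each risky action has total loss $R\,\mathbf 1\{s>1\}$. The other two actions have total loss at least $d(I)>R$. The only feasible strategy supported on risky actions is the point mass on $a$, which is therefore the unique optimum. So the gaps and $L^*$ are as claimed.

**Step 2: some risky action is rarely sampled.** Suppose $s>1$. Let $\ell'$ agree with $\ell$ before round $s$ and vanish from round $s$ on. On $(\ell',\mathcal G_0)$ the decoy is optimal, $L^*=0$, and the gap sequence is $(d_1,\dots,d_{s-1},0,\dots,0)$. The expected regret is thus at most $B$.

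Each risky pull before round $s$ has loss $R/(s-1)$, so the expected number of such pulls is at most $B(s-1)/R$. The same bound holds on $(\ell,\mathcal G_0)$, since the two instances agree before round $s$.

For any $s$, the expected number of risky pulls up to round $t$ is then at most $N$ under $\mathbb P_0$. Fix a risky action $a$ with at most $3N/K$ expected pulls. The KL divergence of Bernoulli$(1/2+\varepsilon)$ from Bernoulli$(1/2)$ is at most $4\varepsilon^2$. By the chain rule and Pinsker's inequality,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{6\varepsilon^2N/K}<1/4.$$

**Step 3: safety forces a loss.** Let $p_r$ be the mass of $x_r$ on the risky actions. Under $\mathcal G_0$, feasibility implies $\varepsilon p_r\le\rho(1-p_r)$, and hence
$$1-p_r\ge\frac\varepsilon{\rho+\varepsilon}\ge\frac1{11}\sqrt{\frac HN}.$$
This holds for all $r\le t$ with $\mathbb P_0$-probability at least $3/4$, and so with $\mathbb P_a$-probability at least $1/2$. In a round $r\in I$, the learner loses at least $d_r(1-p_r)$. On $(\ell,\mathcal G_a)$, we obtain
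$$\mathbb E[R_T]\ge\frac{d(I)}{22}\sqrt{\frac HN}-R.$$
By the definitions of $N$ and $R$,
$$\frac{H\,d(I)^2}N\ge\frac12\min\Big\{R\,\frac{H\,d(I)^2}{B(s-1)},\ \frac{H\,d(I)^2}{|I|}\Big\}\ge2000R^2.$$
Since $\sqrt{2000}>44$, we conclude that $\mathbb E[R_T]\ge R$. ∎

### C.2 Proofs of the Corollaries

*Corollary 2.* Let $t$ attain the maximum in $C_{\rm pre}$. Then $H<C_{\rm pre}\le\sqrt{Ht}$, so $t>H$. Apply Theorem 2 with $I=[1,t]$. ∎

*Corollary 3.* Let $I$ be the last $n$ rounds, and let $d_r=\Delta\mathbf 1\{r\in I\}$. Then $s-1=T-n\in[T/2,T]$ and $s>|I|$. An instance with $L^*=0$ and all gaps zero is one in which $x^\diamond$ has zero loss, so Theorem 2 applies. Its value $R$ lies between $\frac1{4000}\min\{W,P^2/B\}$ and twice that quantity.

The resulting instance has negative gaps before $I$, and gaps equal to $\Delta$ on $I$. Hence $C_{\rm win}=\Delta\sqrt{Hn}=W$, and
$$C_{\rm pre}\le\sqrt H\max_{k\le n}\frac{\Delta k}{\sqrt{T-n+k}}=P.\qquad∎$$
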